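# A √d Barrier for Diffusion Sampling of Hierarchical Distributions, Attained by DDPM

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiao, Zhou and Li showed that the DDPM sampler reaches accuracy $\varepsilon$ in $\widetilde O(\sqrt d\min\{\sqrt d,L\}/\varepsilon)$ steps, where $L$ is a non-uniform Lipschitz constant of the score. We determine how far the dimension dependence can be improved for hierarchical distributions, that is, latent tree models. This class contains all three of their examples, and its scores are computable by belief propagation.

For every $\kappa>0$, we construct hierarchical distributions with a constant number of latent states on which no sampler succeeds with a fixed schedule of $d^{1/2-\kappa}$ noise levels. This holds even with unlimited computation and full access to superpolynomially accurate score estimates. Choosing the levels adaptively still requires $d^{1/3-\kappa}$ of them. The construction also gives $L\ge d^{1/2-\kappa}$, so the existing guarantee becomes nearly linear in $d$.

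Conversely, every hierarchical distribution with polynomially many states has $L=\widetilde O(\sqrt d)$, and DDPM samples it in $\widetilde O(\sqrt d/\varepsilon)$ steps without any smoothness assumption. Hence DDPM attains the optimal exponent of $d$ among all fixed-schedule samplers on this class.

## 1 Introduction

A diffusion model (Ho et al., 2020) is built from two chains in $\mathbb R^d$:

1. a forward chain $X_0\to X_1\to\cdots\to X_T$, which turns data into Gaussian noise;
2. a reverse chain $Y_T\to\cdots\to Y_1$, which uses estimated scores at $T$ noise levels to turn noise into a sample.

For general targets, the DDPM sampler reaches total variation (TV) error $\varepsilon$ in $\widetilde O(d/\varepsilon)$ steps (Li and Yan, 2025). Jiao, Zhou and Li (2025) refined this to $\widetilde O(\sqrt d\min\{\sqrt d,L\}/\varepsilon)$, where $L$ bounds the normalized score Jacobian with high probability. They proved that $L$ is polylogarithmic for Gaussians, spherical Gaussian mixtures and product distributions. They conjectured the same for every density, and asked whether their analysis could sharpen the rates of accelerated samplers.

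For arbitrary targets, much is now known. Gao and Jiao (2026) disproved the conjecture with an example having $L\asymp d$. Xun and Price (2026) showed that $\widetilde\Omega(\sqrt d)$ score queries are necessary. Chen et al. (2026) and Wang and Zhang (2026) designed adaptive samplers that match this number while amplifying the score error by about $d^{1/4}$. They also showed that polylogarithmic amplification, which DDPM enjoys, requires $\widetilde\Omega(d)$ queries in the worst case.

These query lower bounds use exponentially large random codebooks. They do not address structured targets whose scores a small network could compute. Latent trees are a standard model of such targets, both for images (Crouse et al., 1998) and in the theory of diffusion models (Mei, 2024; Sclocchi et al., 2025). This suggests the following question.

> *For hierarchical targets, does the $\sqrt d$ rate of DDPM survive when $L$ is large, and can another sampler beat it?*

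**Main contributions.** The formal statements appear in Section 3.2.

**Theorem (Informal).** *On hierarchical distributions with polynomially many latent states:*

- *every sampler with a fixed schedule needs $d^{1/2-o(1)}$ noise levels in the worst case;*
- *DDPM needs only $\widetilde O(\sqrt d/\varepsilon)$ steps;*
- *the largest possible value of $L$ is $d^{1/2\pm o(1)}$.*

This has two consequences.

1. **No fixed-schedule sampler improves the exponent $1/2$.** The lower bound covers higher-order, predictor–corrector and parallel methods. Unlike the codebook bounds, it holds for targets with $O(d)$ parameters whose scores take $O(d)$ operations to evaluate.
2. **The dependence on $L$ can be removed on this class.** On our example, the bound of Jiao et al. is at least $d^{1-\kappa}/T$, whereas the error is $\widetilde O(\sqrt d/T)$.

Our lower bound exploits a narrow critical window of noise levels (Li and Chen, 2024), as does that of Xun and Price. The new point is that a tree with boundedly many states can produce a window of width $d^{-1/2+\kappa}$.

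**Paper organization.** Section 2 fixes the setting and Section 3 states the results. Section 4 derives them from four lemmas, which are proved in the appendices.

## 2 Preliminary

**The forward process.** Given $\alpha_t\in(0,1)$, let $\overline\alpha_t=\prod_{k\le t}\alpha_k$. With $X_0\sim p_{\sf data}$ and an independent $Z\sim\mathcal N(0,I_d)$,
$$X_t\overset{\rm d}=\sqrt{\overline\alpha_t}\,X_0+\sqrt{1-\overline\alpha_t}\,Z .$$
For a law $\mu$, write $\mu^v=\mu*\mathcal N(0,vI)$, and use the same symbol for its density. If $\mu=p_{\sf data}$, then $X_t/\sqrt{\overline\alpha_t}\sim\mu^{v_t}$, where
$$v_t=(1-\overline\alpha_t)/\overline\alpha_t$$
is the $t$-th *noise level*.

**Score functions.** Let $s_t^\star=\nabla\log p_{X_t}$. An estimate $s_t$ of $s_t^\star$ is equivalent to the estimate $\widetilde s_{v_t}(x)=\sqrt{\overline\alpha_t}\,s_t(\sqrt{\overline\alpha_t}\,x)$ of $\nabla\log\mu^{v_t}$. For $V=X_0+\sqrt vZ$, Tweedie's formulas read
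$$\sqrt v\,\nabla\log\mu^v(V)=-\mathbb E[Z\mid V],\qquad v\,\nabla^2\log\mu^v(V)=\Sigma_v-I,\qquad \Sigma_v:=\mathsf{Cov}(Z\mid V).\tag{1}$$
Every derivative of $\log\mu^v$ is a polynomial in conditional moments of $Z$. It therefore has finite moments of all orders under $\mu^v$, locally uniformly in $v>0$. This justifies the integrations by parts and the differentiations under the integral below.

**DDPM sampler and learning rate schedule.** We use the sampler of Jiao et al. (2025). Starting from $Y_T\sim\mathcal N(0,I_d)$, it sets
$$Y_{t-1}=\frac1{\sqrt{\alpha_t}}\Big(Y_t+(1-\alpha_t)s_t(Y_t)+\sqrt{1-\alpha_t}\,Z_t\Big),\qquad t=T,\dots,2,\tag{2}$$
with independent standard Gaussians $Z_t$. For the upper bound only, we impose their schedule conditions
$$\overline\alpha_T\le T^{-c_0},\qquad 1-\alpha_1\le T^{-c_0},\qquad \overline\alpha_{t-1}-\overline\alpha_t\le\eta\,\overline\alpha_t(1-\overline\alpha_t),\qquad \eta:=\frac{c\log T}T.\tag{3}$$

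**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\sf op}$ for the spectral norm, and $\|\cdot\|_{L^r}$ for the $L^r$ norm of a random variable. Logarithms are natural. Unless stated otherwise, $C$ is a universal constant that may change between lines.

## 3 Main theory

### 3.1 Assumptions

Split $\{1,\dots,d\}$ into two intervals whose sizes differ by at most one, and repeat until only singletons remain. We call the resulting intervals *blocks*, and write $B',B''$ for the children of a block $B$.

**Definition 1 (Hierarchical distributions).** A hierarchical model with $q$ states assigns a state $W_B\in\{0,\dots,q-1\}$ to each block, from the top down, using fresh randomness at each block.

- The state of the root is fixed.
- The pair $(W_{B'},W_{B''})$ is drawn from an arbitrary law depending on $B$ and $W_B$.
- Coordinate $i$ is drawn from an arbitrary law on $\mathbb R$ depending on $i$ and $W_{\{i\}}$.

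The class $\mathcal H(d,q)$ consists of the resulting distributions and their images under orthogonal maps.

No smoothness, mixing or separation condition is imposed. The following examples are verified in Appendix E.

**Example 1.** Every mixture of $q$ product distributions lies in $\mathcal H(d,q)$, and every Gaussian lies in $\mathcal H(d,1)$. This covers Examples 1–3 of Jiao et al.

**Example 2.** Every hidden Markov model with $m$ states, homogeneous or not, lies in $\mathcal H(d,m^2)$.

**Example 3.** Suppose that the law of $n\ge2$ latent variables, each with $m$ values, factorizes over a graph of treewidth $w\ge1$. Suppose also that each coordinate is emitted independently from one latent variable. Then the target lies in $\mathcal H(d,q)$ with $\log q=O(w\log n\log m)$. In particular, latent trees of any shape are covered.

By (1), the smoothness parameter of Jiao et al. can be written as follows.

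**Definition 2 (Non-uniform Lipschitz constant).** $L$ is the least number in $[1,\infty]$ such that $\mathbb P(\|\Sigma_v-I\|_{\sf op}\le L)\ge1-d^{-4}$ for all $v>0$.

We also keep their two assumptions, with the level $t=T$ included in the score error.

**Assumption 1.** $\mathbb E\|X_0\|^2\le T^{c_R}$ for a constant $c_R>0$.

**Assumption 2.** The score estimates have error
$$\varepsilon_{\sf score}^2=\frac1T\sum_{t=1}^T(1-\overline\alpha_t)\,\mathbb E\|s_t(X_t)-s_t^\star(X_t)\|^2=\frac1T\sum_{t=1}^T\mathcal E(v_t),$$
where $\mathcal E(v):=v\,\mathbb E_{\mu^v}\|\widetilde s_v-\nabla\log\mu^v\|^2$.

### 3.2 Theory

**Theorem 1 (Lower bounds).** *For every $\kappa\in(0,1/4)$ there are constants $q$ and $d_0$ such that the following hold for all $d\ge d_0$, with $\delta=\exp(-d^{\kappa/3})$. All targets below are Gaussian mixtures in $\mathcal H(d,q)$ with second moment at most $6d$.*

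**(a) Fixed schedules.** *Take any schedule with $T\le d^{1/2-\kappa}$ and $v_1\le1$. There are two targets and a single list of estimates $s_1,\dots,s_T$ with $\varepsilon_{\sf score}\le\delta$ for both. Every algorithm that receives these functions and outputs $Y_1$ satisfies*
$$\mathsf{TV}(p_{X_1},p_{Y_1})\ge(1-\delta)/2$$
*for one of the two targets.*

**(b) Adaptive schedules.** *Fix $u\in[0,1]$. Consider any randomized algorithm that adaptively selects at most $d^{1/3-\kappa}$ levels $v$ and receives the entire function $\widetilde s_v$ at each. There are a target $\mu$ and estimates with $\sup_{v>0}\mathcal E(v)\le\delta^2$ for which its output law is at TV distance at least $1-\delta$ from $\mu^u$.*

**(c) Lipschitz constant.** *Some target has $L\ge d^{1/2-\kappa}$.*

In part (a), the estimates are the exact scores of a third member of $\mathcal H(d,q)$. They are therefore consistent across noise levels, and belief propagation evaluates them in $O_\kappa(d)$ operations.

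The next theorem shows that the exponent $1/2$ in parts (a) and (c) is sharp.

**Theorem 2 (Matching upper bounds).** *Let $d\ge2$ and $p_{\sf data}\in\mathcal H(d,q)$.*

**(a)** *We have $L\le C\sqrt d\log^4(dq)$.*

**(b)** *Suppose that Assumptions 1 and 2 hold, and that (3) holds with $c_0\ge c_R+2$, $T\ge2$ and $\eta\le1/4$. Then the sampler (2) satisfies*
$$\mathsf{TV}(p_{X_1},p_{Y_1})\le\sqrt{\tfrac12\mathsf{KL}(p_{X_1}\Vert p_{Y_1})}\le C\,\frac{\sqrt d\,\log^5(dq)\log^{3/2}T}{T}+C\varepsilon_{\sf score}\log^{1/2}T,$$
*where $C$ depends only on $c$.*

Jiao et al. (2025, Theorem 2) show that DDPM has KL error $\Omega(d/T^2)$ on a Gaussian. For polynomial $q$, the KL rate in part (b) is thus tight in both $d$ and $T$, up to logarithms.

**Remark 1.** For adaptive schedules our bounds do not match. They place the exponent in $[1/3,1/2]$.

## 4 Analysis

Both proofs use a lemma about how quickly noise erases a label. Let $A$ take finitely many values, each with positive probability, and be jointly distributed with $X\in\mathbb R^n$. Put $V=X+\sqrt vZ$, with $Z$ independent of $(A,X)$. Let $p$ be the density of $V$ and $p_a$ its density given $A=a$. Define
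$$g_a=\log\frac{p_a}p,\qquad \xi=\|Z\|^2-n,\qquad F_a(v)=v\,\mathbb E_{p_a}\|\nabla g_a\|^2,\qquad F(v)=\mathbb E\,F_A(v).$$
Let $\mathsf I(v)$ be the mutual information between $A$ and $V$. By (1),
$$F(v)=\mathbb E\big\|\mathbb E[Z\mid V,A]-\mathbb E[Z\mid V]\big\|^2.\tag{4}$$

**Lemma 1.**

*(i) $F(v)=-\mathbb E[\xi\,g_A(V)]=-2v\,\mathsf I'(v)$.*

*(ii) If $A$ is uniform on $q$ values, then $F_a(v)\le C\sqrt n\log(2q)$ for all $a$ and $v$.*

Part (i) is a form of de Bruijn's identity. Part (ii) uses the $\sqrt n$ fluctuations of $\xi$, in the spirit of Chayes et al. (1986) and Gao and Jiao (2026).

When $A$ is a uniform bit, put $w=\mathbb P(A=1\mid V)$ and $\vartheta(v)=\mathsf{TV}(p_0,p_1)=\mathbb E|2w-1|$. The binary entropy $h$ is concave and satisfies $h(x)\ge2x\log2$ on $[0,1/2]$. Since $\mathsf I=\log2-\mathbb E\,h(\min\{w,1-w\})$, we have
$$\log2-h\Big(\frac{1-\vartheta}2\Big)\le\mathsf I\le\vartheta\log2.\tag{5}$$

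### 4.1 Proof of Theorem 1

**Step 1. Constructing a bit with a sharp threshold.** Let $n$ be a power of two. Call two laws $(\nu_0,\nu_1)$ on $\mathbb R^n$ a *$q$-pair* if they arise from one hierarchical model with $q$ states by setting the root state to $0$ and to $1$.

**Lemma 2.** *For each $\kappa>0$ there are constants $q$ and $C_\kappa$ with the following property. For all $K,R\ge2$, there is a $q$-pair of Gaussian mixtures in a dimension $2\le n\le C_\kappa K^{2+\kappa}R^2$ such that*
$$\mathsf{TV}(\nu_0^v,\nu_1^v)\ge1-e^{-R}\quad(v\le1),\qquad\mathsf{TV}(\nu_0^v,\nu_1^v)\le e^{-R}\quad(v\ge e^{1/K}).$$
*Each coordinate has second moment at most $2$ under both laws.*

**Step 2. Hiding the bit from the scores.** Let $\overline\nu=(\nu_0+\nu_1)/2$, and apply Lemma 1 with $A$ a uniform bit and $X\sim\nu_A$. For all $w\in[0,1]$,
$$\begin{aligned}w\log^2(2w)+(1-w)\log^2(2-2w)&\le C|2w-1|,\\ w\log^2w+(1-w)\log^2(1-w)&\le C\sqrt{\min\{w,1-w\}}.\end{aligned}$$
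Taking expectations gives
$$\mathbb E\,g_A(V)^2\le C\vartheta,\qquad\mathbb E\,(g_A(V)-\log2)^2\le C\sqrt{1-\vartheta}.$$
Hence $\mathsf{Var}(g_A(V))\le Ce^{-R/2}$ whenever $v\notin(1,e^{1/K})$. Since $\mathbb E\xi=0$ and $\mathbb E\xi^2=2n$, Lemma 1(i) and Cauchy–Schwarz yield, for these $v$ and both $a$,
$$v\,\mathbb E_{\nu_a^v}\|\nabla\log\nu_a^v-\nabla\log\overline\nu^{\,v}\|^2=F_a(v)\le2F(v)\le C\sqrt n\,e^{-R/4}.\tag{6}$$

For $1\le j\le K$, let $\nu_{j,a}$ and $\overline\nu_j$ be the dilations of $\nu_a$ and $\overline\nu$ by $e^{(j-1)/(2K)}$. They satisfy (6) outside the window
$$J_j=\big(e^{(j-1)/K},e^{j/K}\big),$$
and these $K$ windows are disjoint. Moreover, $\mathsf{TV}(\nu_{j,0}^v,\nu_{j,1}^v)\ge1-e^{-R}$ for $v\le1$, and each coordinate has second moment at most $2e<6$.

**Step 3. Deducing the three bounds.** Set $R=d^{\kappa/2}$.

A model whose dimension $n'\le d$ is a power of two embeds in $\mathcal H(d,q)$ as follows. Place its coordinates in the $n'$ blocks at depth $\log_2n'$, one per block, and make all other coordinates independent standard Gaussians. We use exact scores on these extra coordinates and omit them from the notation.

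*Part (a).* Let $K$ be a power of two in $[2d^{1/2-\kappa},4d^{1/2-\kappa}]$. Since $(2+\kappa)(\frac12-\kappa)+\kappa<1$, we have $n\le d$ for large $d$.

As $T<K$, some window $J_j$ contains none of the levels $v_t$. Take the targets $\nu_{j,0}$ and $\nu_{j,1}$, and let the estimates be the exact scores of $\overline\nu_j$. By (6), both targets have $\varepsilon_{\sf score}^2\le C\sqrt d\,e^{-R/4}\le\delta^2$. The algorithm has the same output law in both cases, while the two laws of $X_1$ are at TV distance at least $1-e^{-R}\ge1-\delta$. The triangle inequality proves the claim.

*Part (b).* Let $K$ be a power of two in $[2d^{1/3-\kappa},4d^{1/3-\kappa}]$. Since $(3+\kappa)(\frac13-\kappa)+\kappa<1$, we have $Kn\le d$ for large $d$.

For $a\in\{0,1\}^K$, let $\mu_a=\bigotimes_{j=1}^K\nu_{j,a_j}$. This is a hierarchical model with $q$ states, in which the states of the top blocks are deterministic. On the $j$-th factor, let $\widetilde s_v$ be the exact score if $v\in J_j$, and the score of $\overline\nu_j^{\,v}$ otherwise. Then (6) gives $\mathcal E(v)\le Cd\,e^{-R/4}\le\delta^2$ for every $v$.

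Each function $\widetilde s_v$ depends on at most one bit of $a$. Draw $a$ uniformly, and reveal that bit whenever the algorithm selects $v$. Given the algorithm's randomness and all revealed bits, at least $K/2$ bits remain independent and uniform. For any map $\widehat a:\mathbb R^d\to\{0,1\}^K$, the output $Y$ therefore satisfies
$$\mathbb P(\widehat a(Y)=a)\le2^{-K/2}.$$
On the other hand, testing each factor separately gives a map $\widehat a$ with $\mu_a^u(\widehat a=a)\ge1-Ke^{-R}$ for every $a$. So for some $a$, the TV error is at least $1-Ke^{-R}-2^{-K/2}$. This is at least $1-\delta$ for large $d$, because $\kappa<1/4$.

*Part (c).* Take $K$ as in part (a) and the target $\overline\nu$. Lemma 1(i) and (5) give, for large $d$,
$$\int_1^{e^{1/K}}F(v)\frac{dv}v=2\big(\mathsf I(1)-\mathsf I(e^{1/K})\big)\ge1.$$
Hence $F(v)\ge K$ for some $v$. The law of total covariance gives $\Sigma_v\succeq\mathsf{Cov}(\mathbb E[Z\mid V,A]\mid V)$. The right side has rank at most one, so (4) implies $\mathbb E\|\Sigma_v\|_{\sf op}\ge K$.

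Definition 2 and Cauchy–Schwarz also give
$$\mathbb E\|\Sigma_v\|_{\sf op}\le L+1+d^{-2}(\mathbb E\|Z\|^4)^{1/2}\le L+2.$$
Thus $L\ge K-2\ge d^{1/2-\kappa}$. ∎

### 4.2 Proof of Theorem 2

**Step 1. Replacing the Lipschitz constant by a third moment.** The following bound holds for every target.

**Lemma 3.** *If (3) holds with $\eta\le1/4$, then*
$$\mathsf{KL}(p_{X_1}\Vert p_{Y_1})\le\mathsf{KL}(p_{X_T}\Vert p_{Y_T})+C\eta^2\int_{v_1/4}^{2v_T}\big(d+\mathbb E\,\mathsf{Tr}\,\Sigma_v^3\big)\frac{dv}v+\eta T\varepsilon_{\sf score}^2.$$

The spectrum of $\Sigma_v$ is unaffected by orthogonal maps. We may therefore assume that $X_0$ is generated directly by a hierarchical model.

**Step 2. Controlling the effect of one latent state.** Fix $v>0$ and let $V=X_0+\sqrt vZ$. For each block $B$ and each state $a$, let $p_{B,a}$ be the density of $V_B$ when the subtree at $B$ is started from $a$. Define
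$$\overline p_B=\frac1q\sum_ap_{B,a},\qquad m_{B,a}=-\sqrt v\,\nabla\log p_{B,a},\qquad\overline m_B=-\sqrt v\,\nabla\log\overline p_B.$$
Lemma 1(ii) bounds the mean of $\|m_{B,a}-\overline m_B\|^2$ by $C\sqrt{|B|}\log(2q)$, without using the hierarchy. The hierarchy upgrades this to a bound on high moments.

**Lemma 4.** *For every integer $r\ge\max\{4,\log(2q)\}$ and every block $B$,*
$$\rho_B:=\max_a\big\|\,\|m_{B,a}-\overline m_B\|^2\big\|_{L^r(p_{B,a})}\le Cr^3\sqrt{|B|}.$$

Take $r=\lceil20\log(dq)\rceil$. The hierarchy then has at most $r$ depths and at most $2d$ blocks. Put $M_B=m_{B,W_B}(V_B)=\mathbb E[Z_B\mid V_B,W_B]$, and define
$$D_B=(M_{B'},M_{B''})-M_B\quad(|B|>1),\qquad D_{\{i\}}=Z_i-M_{\{i\}}.$$
We view these as vectors in $\mathbb R^d$ supported on their blocks.

Given $V_B$ and the states of $B$, $B'$ and $B''$, the two subtrees are independent. Each has a law depending only on its own state and observation. The law of total covariance, applied from the root downward, therefore gives
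$$\Sigma_v=\mathbb E\Big[\sum_BD_BD_B^\top\,\Big|\,V\Big].\tag{7}$$

For $|B|>1$, let $U=(M_{B'}-\overline m_{B'}(V_{B'}),\,M_{B''}-\overline m_{B''}(V_{B''}))$. Then $D_B=U-\mathbb E[U\mid V_B,W_B]$, so the $L^r$ norm of $\|D_B\|^2$ is at most $4(\rho_{B'}+\rho_{B''})$. For a singleton, it is at most $4\|Z_i^2\|_{L^r}\le Cr$. By Lemma 4, in both cases
$$\big\|\,\|D_B\|^2\big\|_{L^r}\le N_B:=Cr^3\sqrt{|B|}.\tag{8}$$

Next, apply (4) and Lemma 1(i) conditionally on $W_B$, with the label $A=(W_{B'},W_{B''})$. This label has entropy at most $2\log q$, so
$$\int_0^\infty\mathbb E\|D_B\|^2\,\frac{dv}v\le4\log q\qquad(|B|>1).\tag{9}$$

**Step 3. Summing over the hierarchy.** Blocks at one depth are disjoint, so the corresponding vectors $D_B$ are orthogonal. By (7), (8) and $d^{1/r}\le e$,
$$\big\|\,\|\Sigma_v\|_{\sf op}\big\|_{L^r}\le\sum_j\Big\|\max_{B\text{ at depth }j}\|D_B\|^2\Big\|_{L^r}\le Cr^4\sqrt d.$$
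Markov's inequality and $e^{-r}\le d^{-4}$ now prove part (a).

For part (b), the map $Q\mapsto\mathsf{Tr}\,Q^3$ is convex on positive semidefinite matrices. Grouping (7) by depth gives
$$\mathbb E\,\mathsf{Tr}\,\Sigma_v^3\le r^2\sum_B\mathbb E\|D_B\|^6.$$
For a singleton, $\mathbb E\|D_B\|^6\le C$. For any other block, split according to whether $\|D_B\|^2\le eN_B$, and use (8):
$$\mathbb E\|D_B\|^6\le e^2N_B^2\,\mathbb E\|D_B\|^2+e^{3-r}N_B^3\le Cr^6|B|\,\mathbb E\|D_B\|^2+C.$$
Combining this with (9) and $\sum_B|B|\le rd$, we obtain for all $0<u<u'$
$$\int_u^{u'}\mathbb E\,\mathsf{Tr}\,\Sigma_v^3\,\frac{dv}v\le Cd\Big(r^{10}+r^2\log\frac{u'}u\Big).\tag{10}$$

Condition (3) implies $v_t-v_{t-1}\le\eta v_t$, and hence $\log(v_T/v_1)\le2\eta T=2c\log T$. Finally, convexity of KL and $\overline\alpha_T\le1/2$ give
$$\mathsf{KL}(p_{X_T}\Vert p_{Y_T})\le\tfrac12\overline\alpha_T\big(\mathbb E\|X_0\|^2+d\big)\le d/T^2.$$
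Inserting these bounds and (10) into Lemma 3 yields
$$\mathsf{KL}(p_{X_1}\Vert p_{Y_1})\le C\,\frac{d\,r^{10}\log^3T}{T^2}+c\,\varepsilon_{\sf score}^2\log T,$$
with $C$ depending only on $c$. Pinsker's inequality completes the proof. ∎

## 5 Discussion

For hierarchical distributions, $1/2$ is the optimal dimension exponent among samplers with a fixed noise schedule, and DDPM attains it. The non-uniform Lipschitz constant can be nearly $\sqrt d$ on this class without slowing DDPM down. The reason is that each latent state carries little information, so a large Jacobian persists only over a short range of noise levels.

Three questions remain. The first is the exact exponent for adaptive schedules. The second is the exponent for each fixed $q$, since our number of states grows as $\kappa\to0$. The third is whether Theorem 2 extends to models in which the tree itself is random, such as probabilistic context-free grammars.

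## Appendix A. Proof of Lemma 1

Differentiating the Gaussian kernel and integrating by parts gives
$$\mathbb E[\xi\,\phi(V)]=v\int\phi\,\Delta p=v\,\mathbb E\,\Delta\phi(V),$$
and the same holds conditionally on $A=a$. Apply the unconditional identity to $\phi=e^{g_a}$ and the conditional one to $\phi=g_a$. Since $p\,\Delta e^{g_a}=p_a(\Delta g_a+\|\nabla g_a\|^2)$, subtracting gives
$$F_a(v)=\mathbb E[\xi\,e^{g_a(V)}]-\mathbb E[\xi\,g_a(V)\mid A=a].\tag{11}$$

Write $\pi_a=\mathbb P(A=a)$. Because $\sum_a\pi_ae^{g_a}=1$ and $\mathbb E\xi=0$, averaging (11) gives $F=-\mathbb E[\xi g_A(V)]$.

Next, $\mathsf I=\sum_a\pi_a\int p_ag_a$, and $\sum_a\pi_a\int p_a\,\partial_vg_a=0$. The heat equation $\partial_vp_a=\frac12\Delta p_a$ then gives
$$\mathsf I'(v)=\frac12\sum_a\pi_a\int g_a\,\Delta p_a=\frac1{2v}\,\mathbb E[\xi\,g_A(V)].$$
This proves (i).

For (ii), we have $e^{g_a}\le q$ and $\mathbb E\,e^{g_a(V)}=1$. With $k=2+\log q$, Hölder's inequality and the chi-square bound $\|\xi\|_{L^k}\le Ck\sqrt n$ give
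$$\mathbb E[|\xi|e^{g_a(V)}]\le\big(\mathbb E[|\xi|^ke^{g_a(V)}]\big)^{1/k}\le q^{1/k}\|\xi\|_{L^k}\le Ck\sqrt n.$$
Also, $g_a\le\log q$ and $\mathbb P(g_a(V)<-x\mid A=a)\le e^{-x}$ for $x\ge0$. Hence
$$\mathbb E[g_a(V)^2\mid A=a]\le\log^2q+2.\tag{12}$$
Cauchy–Schwarz bounds the last term of (11) by $C\sqrt n\log(2q)$. ∎

## Appendix B. Proof of Lemma 2

We repeatedly compose a pair with a short code. Let $b$ be a power of two with $2^b\le q$, and let $\pi_0,\pi_1$ be laws on $\{0,1\}^b$. From a $q$-pair $(\nu_0,\nu_1)$ on $\mathbb R^n$, form
$$\nu_a'=\sum_x\pi_a(x)\,\nu_{x_1}\otimes\cdots\otimes\nu_{x_b},\qquad a\in\{0,1\}.\tag{13}$$
This is a $q$-pair on $\mathbb R^{bn}$. The root draws $x\sim\pi_a$, and each non-root block that is a union of the $b$ copies stores the corresponding part of $x$. For any pair, $\mathsf I(v)$ and $\vartheta(v)$ refer to a uniform root bit.

Start with $\nu_a=\mathcal N(2a-1,1)$ on $\mathbb R$. For this pair, set $c_\star=\min\{1/2,\,\mathsf I(1)-\mathsf I(2)\}$, which is positive by Lemma 1(i). Fix a power of two $C_\star\ge4$ such that
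$$\frac{144}{C_\star c_\star^2}+3e^{-C_\star c_\star/8}\le10^{-3}.$$
Choose a power of two $N$ with $N^\kappa\ge C_\star$. Set $b=C_\star N^2\le N^{2+\kappa}$ and $q=2^b$.

**Narrowing the window.** Suppose that $\mathsf I$ drops by at least $c_\star$ across some interval of noise levels. Divide that interval into $N$ parts of equal logarithmic length. One part $[v_-,v_+]$ satisfies
$$\Delta:=\mathsf I(v_-)-\mathsf I(v_+)\ge c_\star/N.$$
We claim that some composition (13) satisfies
$$\vartheta'(v_+)+\big(1-\vartheta'(v_-)\big)\le10^{-3},\tag{14}$$
where primes refer to the new pair.

The proof is the random coding argument for wiretap channels (Wyner, 1975; Hayashi, 2006). Choosing a new short code at each level is in the spirit of Guruswami et al. (2020).

Let $M=\lceil\exp(b\,\mathsf I(v_+)+b\Delta/2)\rceil$. Draw independent uniform words $x^{a,k}\in\{0,1\}^b$ for $a\in\{0,1\}$ and $k\le M$, and let $\pi_a$ be the empirical law of $x^{a,1},\dots,x^{a,M}$. At noise level $v$, put
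$$P_x=\bigotimes_i\nu_{x_i}^v,\qquad P=2^{-b}\sum_xP_x,\qquad\imath(x,y)=\log\frac{P_x(y)}{P(y)}.$$
For uniform $x$ and $y\sim P_x$, the variable $\imath$ is a sum of $b$ independent terms with mean $\mathsf I(v)$. By (12), each has variance at most $3$. Chebyshev's inequality gives
$$\mathbb P\big(|\imath-b\,\mathsf I(v)|\ge b\Delta/4\big)\le\beta:=48/(b\Delta^2).$$

*At $v_+$.* Put $\theta=b\,\mathsf I(v_+)+b\Delta/4$, and split $P_x$ into $P_x\mathbf 1\{\imath\le\theta\}$ and $P_x\mathbf 1\{\imath>\theta\}$. At each $y$, the average of the first part over $M$ words has variance at most $e^\theta P(y)^2/M$. The second part has expected mass at most $\beta$. Therefore
$$\mathbb E\int\big|(\nu_a')^{v_+}-P\big|\le\sqrt{e^\theta/M}+2\beta\le e^{-b\Delta/8}+2\beta.$$
By the triangle inequality, the same bound holds for $\mathbb E\,\vartheta'(v_+)$.

*At $v_-$.* Put $\theta=b\,\mathsf I(v_-)-b\Delta/4$, and let
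$$S=\{y:\imath(x^{1,k},y)>\theta\text{ for some }k\}.$$
Then $\mathbb E\,(\nu_1')^{v_-}(S^{\rm c})\le\beta$. The words $x^{0,k}$ are independent of $S$, so
$$\mathbb E\,(\nu_0')^{v_-}(S)=\mathbb E\,P(S)\le Me^{-\theta}\le2e^{-b\Delta/4}.$$

The expectation of the left side of (14) is thus at most $3\beta+3e^{-b\Delta/8}$. This is at most $10^{-3}$, since $b\Delta^2\ge C_\star c_\star^2$ and $b\Delta\ge C_\star c_\star$. Some choice of words therefore satisfies (14).

By (5) and (14), the new mutual information drops by at least $1/2\ge c_\star$ across $[v_-,v_+]$, so the step can be repeated. After $j=\lceil\log_NK\rceil$ steps, (14) holds on an interval $[v_-,v_+]\subset[1,2]$ with $\log(v_+/v_-)\le1/K$. The dimension is then $b^j\le bK^{2+\kappa}$.

**Reducing the errors.** We now keep $v_\pm$ fixed and use the polarization method of Sahai and Vadhan (2003). Define
$$z=\int\sqrt{\nu_0^{v_-}\nu_1^{v_-}},\qquad\gamma=\max\{z,\vartheta(v_+)\}.$$
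Recall that $1-\vartheta(v_-)\le z\le\sqrt{1-\vartheta(v_-)^2}$. By (14), initially $\gamma\le1/20$.

Apply (13) with length $4$, where $\pi_a$ is the law of $(x,x,x\oplus a,x\oplus a)$ for a uniform bit $x$. Writing $\lambda_x=\nu_x\otimes\nu_x$, we get
$$\nu_0'=\tfrac12(\lambda_0\otimes\lambda_0+\lambda_1\otimes\lambda_1),\qquad\nu_1'=\tfrac12(\lambda_0\otimes\lambda_1+\lambda_1\otimes\lambda_0).$$
Since $\nu_0'-\nu_1'=\frac12(\lambda_0-\lambda_1)^{\otimes2}$,
$$\vartheta'(v_+)=\mathsf{TV}(\lambda_0^{v_+},\lambda_1^{v_+})^2\le4\gamma^2.$$
Subadditivity of the square root gives $z'\le2z^2$. Hence $4\gamma'\le(4\gamma)^2$.

Initially $4\gamma<1/e$, so $\lceil\log_2R\rceil$ rounds achieve $\gamma\le e^{-R}$. They multiply the dimension by at most $4R^2$.

Finally, dilate both laws by $v_-^{-1/2}\le1$. This moves $v_-$ to $1$ and $v_+$ to at most $e^{1/K}$, and leaves each coordinate with second moment at most $2$. Since $\vartheta(v)$ is nonincreasing in $v$, the lemma follows with $C_\kappa=4b$. ∎

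## Appendix C. Proof of Lemma 3

Let $\mu=p_{\sf data}$, $f_v=\log\mu^v$, $H=\nabla^2f_v$ and $h_t=v_t-v_{t-1}\le\eta v_t$. In the variable $Y_t/\sqrt{\overline\alpha_t}$, the update (2) has the kernel
$$x\mapsto\mathcal N\big(x+h_t\widetilde s_{v_t}(x),\,h_tI\big).$$

**An exact reverse chain.** We use the auxiliary chain of Jiao et al. (2025). The flow $\dot x_v=-\frac12\nabla f_v(x_v)$ transports the laws $\mu^v$. Indeed, they solve the associated continuity equation, and the velocity is locally Lipschitz and integrable against them (Ambrosio et al., 2008, Proposition 8.1.8).

Run this flow from $v_t$ down to $u_t=v_t-2h_t\ge v_t/2$, and add $\mathcal N(0,h_tI)$ noise. This maps $\mu^{v_t}$ exactly to $\mu^{v_{t-1}}$. Taylor's formula gives
$$x_{u_t}-x_{v_t}-h_t\nabla f_{v_t}(x_{v_t})=\int_{u_t}^{v_t}(v-u_t)\,\ddot x_v\,dv.$$
The squared norm of the right side is at most $\frac83h_t^3\int_{u_t}^{v_t}\|\ddot x_v\|^2dv$.

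Let $\mathcal L=\Delta+\nabla f_v\cdot\nabla$, acting entrywise. From $\partial_vf_v=\frac12(\Delta f_v+\|\nabla f_v\|^2)$ we obtain $\ddot x_v=-\frac14(\mathcal L\nabla f_v)(x_v)$. Put $\mathcal A(v)=\mathbb E_{\mu^v}\|\mathcal L\nabla f_v\|^2$.

The exact kernel and the DDPM kernel are Gaussian with the same covariance. The chain rule for KL and data processing thus give
$$\mathsf{KL}(p_{X_1}\Vert p_{Y_1})\le\mathsf{KL}(p_{X_T}\Vert p_{Y_T})+\frac16\sum_{t=2}^Th_t^2\int_{u_t}^{v_t}\mathcal A(v)\,dv+\eta T\varepsilon_{\sf score}^2.\tag{15}$$

If $v\in[u_t,v_t]$, then $h_t\le2\eta v$ and $[v_{t-1},v_t]\subset[(1-2\eta)v,(1+4\eta)v]$. The sum of $h_t^2$ over all such $t$ is therefore at most $12\eta^2v^2$. So the middle term of (15) is at most
$$2\eta^2\int_{v_1/2}^{v_T}v^2\mathcal A(v)\,dv.\tag{16}$$

**Bounding the acceleration.** We use two standard heat-flow identities, with all expectations taken under $\mu^v$. Integration by parts gives $\mathbb E[\psi\,\mathcal L\phi]=-\mathbb E[\nabla\psi\cdot\nabla\phi]$, and direct computation gives $\nabla\mathcal L\phi=\mathcal L\nabla\phi+H\nabla\phi$. Hence
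$$\mathbb E(\mathcal L\phi)^2=\mathbb E\|\nabla^2\phi\|^2-\mathbb E[\nabla\phi^\top H\nabla\phi].$$
Summing over $\phi=\partial_if_v$ yields
$$\mathcal A=\mathbb E\|\nabla^3f_v\|^2-\mathbb E\,\mathsf{Tr}\,H^3.$$
Along the flow, $H$ has derivative $\frac12\mathcal LH+H^2$. Therefore $G(v)=\mathbb E\|H\|^2$ satisfies
$$G'=-\mathbb E\|\nabla^3f_v\|^2+2\,\mathbb E\,\mathsf{Tr}\,H^3.$$
Adding the two identities gives $\mathcal A=-G'+\mathbb E\,\mathsf{Tr}\,H^3$.

Let $\omega$ equal $1$ on $[v_1/2,v_T]$, vanish outside $[v_1/4,2v_T]$, and be linear in between. Then $|(\omega v^2)'|\le4v$. Since $\mathcal A\ge0$, integration by parts in $v$ and (1) give
$$\begin{aligned}\int_{v_1/2}^{v_T}v^2\mathcal A\,dv&\le\int\Big((\omega v^2)'G+\omega v^2\,\mathbb E\,\mathsf{Tr}\,H^3\Big)dv\\&\le\int_{v_1/4}^{2v_T}\Big(4\,\mathbb E\|\Sigma_v-I\|^2+\mathbb E\,\mathsf{Tr}\,\Sigma_v^3\Big)\frac{dv}v.\end{aligned}$$
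Finally, $\|\Sigma_v-I\|^2\le d+\mathsf{Tr}\,\Sigma_v^3$, because $(x-1)^2\le1+x^3$ for $x\ge0$. Combining this with (15) and (16) proves the lemma. ∎

## Appendix D. Proof of Lemma 4

We first record two inequalities and then argue by induction on the size of the block.

**Changing the center.** For any measurable $\psi:\mathbb R^B\to\mathbb R^B$, let
$$S(\psi)=\max_a\big\|\,\|m_{B,a}-\psi\|^2\big\|_{L^r(p_{B,a})}.$$
At each point, $\overline m_B$ is the average of the vectors $m_{B,a}$ with weights $p_{B,a}/(q\overline p_B)$. Jensen's inequality gives
$$\int\overline p_B\,\|\overline m_B-\psi\|^{2r}\le S(\psi)^r.$$
Since $p_{B,a}\le q\overline p_B$ and $q^{1/r}\le e$, it follows that
$$\rho_B\le2(1+e)S(\psi)\le8S(\psi).\tag{17}$$

**Sums of independent variables.** For independent nonnegative variables $k_i$, we have the Rosenthal-type bound
$$\Big\|\sum_ik_i\Big\|_{L^r}\le r\Lambda,\qquad\Lambda:=\max\Big\{\sum_i\mathbb Ek_i,\ \Big(\sum_i\mathbb Ek_i^r\Big)^{1/r}\Big\}.\tag{18}$$
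To see this, expand the $r$-th power and group terms by their pattern of equal indices:
$$\mathbb E\Big(\sum_ik_i\Big)^r\le\sum_{\mathcal P}\prod_{J\in\mathcal P}\sum_i\mathbb Ek_i^{|J|}.$$
Here $\mathcal P$ ranges over the partitions of $\{1,\dots,r\}$, of which there are at most $r^r$. The function $j\mapsto\sum_i\mathbb Ek_i^j$ is log-convex, so it is at most $\Lambda^j$ for $1\le j\le r$. This proves (18).

**Induction.** Inequalities (17) and (18) lose a factor $8r$ each time they are used. To offset this loss, we descend many levels of the hierarchy at once.

Let $b$ be a power of two in $[C_1r^2,2C_1r^2]$. Since $r\ge4$, we have $b^{1/r}\le2(2C_1)^{1/4}$. A sufficiently large universal $C_1$ therefore ensures
$$8r\,b^{1/r}\sqrt{2/b}\le1.\tag{19}$$
We prove $\rho_B\le C_2r^3\sqrt n$ by induction on $n=|B|$, where $C_2$ is a sufficiently large universal constant.

If $n<b$, take $\psi=0$ in (17). By (1) and Jensen's inequality,
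$$\rho_B\le8\big\|\,\|Z_B\|^2\big\|_{L^r}\le Crn\le Cr\sqrt b\,\sqrt n\le C_2r^3\sqrt n.$$

If $n\ge b$, let $B_1,\dots,B_b$ be the blocks $\log_2b$ levels below $B$. They partition $B$, and each has size at most $2n/b$. Take $\psi(y)=(\overline m_{B_i}(y_{B_i}))_{i\le b}$.

Start the subtree at $B$ from a state $a$. By the tower property,
$$m_{B,a}(V_B)-\psi(V_B)=\mathbb E\Big[\big(m_{B_i,W_{B_i}}(V_{B_i})-\overline m_{B_i}(V_{B_i})\big)_{i\le b}\,\Big|\,V_B\Big].$$
Apply Jensen's inequality, and then condition on the states $W_{B_i}=a_i$. This gives
$$S(\psi)\le\max_{a_1,\dots,a_b}\Big\|\sum_{i=1}^bk_i\Big\|_{L^r},\qquad k_i=\|m_{B_i,a_i}(V_{B_i})-\overline m_{B_i}(V_{B_i})\|^2,$$
where the vectors $V_{B_i}\sim p_{B_i,a_i}$ are independent.

Lemma 1(ii) and the induction hypothesis give, respectively,
$$\sum_i\mathbb Ek_i\le Cr\sum_i\sqrt{|B_i|}\le Cr\sqrt{bn},\qquad\Big(\sum_i\mathbb Ek_i^r\Big)^{1/r}\le b^{1/r}C_2r^3\sqrt{2n/b}.$$
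The constant $C$ here does not depend on $C_2$. By (17), (18) and (19),
$$\rho_B\le\max\big\{8Cr^2\sqrt{bn},\ C_2r^3\sqrt n\big\}=C_2r^3\sqrt n,$$
provided that $C_2\ge8C\sqrt{2C_1}$. ∎

## Appendix E. Proof of Examples

When $d=1$, every law lies in $\mathcal H(1,1)$, so assume $d\ge2$.

**Example 1.** The root draws the component index and gives it to both children. Every other block passes its state down unchanged. A Gaussian is an orthogonal image of a product distribution.

**Example 2.** For each non-root block $B$, let $W_B$ be the pair of hidden states at the two endpoints of $B$. Given this pair, the chain inside $B$ is independent of the chain outside $B$. This is the conditional independence required by Definition 1.

**Example 3.** A graph with $n$ vertices and treewidth $w$ has a path decomposition whose bags have size $O(w\log n)$ (Korach and Solel, 1993). The configurations of successive bags form a Markov chain. Assign each coordinate to a bag containing its latent variable, and order the coordinates by their bags. The result is a hidden Markov model with $m^{O(w\log n)}$ states. Permutations are orthogonal maps, so Example 2 applies. ∎
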